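\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Sard theorem and a linear error bound for approximate KKT conditions in Lipschitzian optimization with application to bilevel programming}
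\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Karush-Kuhn-Tucker (AKKT) conditions are necessary for optimality without any qualification condition. In that generality, however, they may be satisfied by every feasible point. We show that approximate complementarity rules this out for all Lipschitzian problems that are definable in a polynomially bounded o-minimal structure, in particular for semialgebraic problems. At every primal-dual pair, the distance from the objective value to a fixed finite set is at most a constant times the KKT residual. Hence, the objective function has only finitely many values on complementary AKKT points. No qualification condition and no bound on the multipliers is needed. For polynomials of degree $d$ in $n$ variables, the constant can be taken as $36(8d)^{2n}$, and as $2(8d)^n$ for small residuals, whereas $d^n$ is a lower bound. The finiteness property characterizes polynomial boundedness. For AKKT sequences with nonnegative constraint perturbations, it holds in every o-minimal structure. In bilevel programming, these results describe the limits of KKT points of the relaxed value function reformulation without partial calmness or a substitute for it.
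\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}
\min_{x\in U} f(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{P}\label{P}
\end{equation}
where $U\subseteq\R^n$ is open and $f:U\to\R$, $g:U\to\R^q$ are locally Lipschitz continuous. Equations are written as pairs of inequalities. Algorithms for \eqref{P} usually stop once the KKT conditions are nearly satisfied. Sequential optimality conditions, such as the AKKT conditions \cite{AHM} and the complementary AKKT (CAKKT) conditions \cite{AMS}, describe the limits of points that pass such tests.

The usual way to give these limits a meaning is to add an assumption under which they are KKT points. This can be a constraint qualification (CQ) like the cone-continuity property \cite{AMRS}, or a problem qualification like the Subset Mangasarian-Fromovitz Condition (subMFC) of K\"aming, Fischer and Zemkoho \cite{KFZ}. No assumption of this kind can hold at a minimizer that is not a KKT point, although such minimizers are a main reason for using sequential conditions. One therefore needs to know what an approximate KKT test certifies by itself. For a reformulation of cardinality constraints, every feasible point is an AKKT point \cite{KRS}. For bilevel programs, it is asked in \cite[Section~5]{KFZ} whether the AKKT conditions say more than the Fritz John conditions, which there amount to feasibility, and an example is given in which they do.

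We answer the question for whole classes of problems. Our main result states that, for semialgebraic and many other data, there are a \emph{finite} set $V\subset\R$ and a constant $c$ such that
\begin{equation}\label{eq:intro}
\dist(f(x),V)\le c\Big(\sum_{i=1}^n|\epsilon_ix_i|+\sum_{j=1}^q|u_jg_j(x)|\Big)
\quad\text{whenever}\quad \epsilon\in\partial f(x)+\sum_{j=1}^q u_j\partial g_j(x).
\end{equation}
Here, $x\in U$ and $u\in\R^q$ are arbitrary. The inequality and its companion results yield the following.
\begin{itemize}
\item A Sard theorem holds without any qualification condition: $f$ takes finitely many values on the CAKKT points. After almost every linear perturbation of $f$, there are only finitely many such points.
\item Along every CAKKT sequence, the error in the objective value is at most \emph{linear} in the residual, even if the multipliers diverge and the limit is not a KKT point.
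\item For polynomial data, $c$ depends only on the degree $d$ and on $n$, and neither on the coefficients nor on $q$. Our bounds for $|V|$ and for the constant at small residuals are optimal up to a factor $C^n$ with an absolute constant $C$.
\item The hypotheses cannot be dropped. The Sard theorem fails for AKKT points of polynomial problems, and it holds for the CAKKT points of all problems in an o-minimal structure if and only if the structure is polynomially bounded. However, the sign restriction on the perturbations noted in \cite[Remark~1]{KFZ} restores it in every o-minimal structure.
\end{itemize}

As an application, we treat the optimistic bilevel problem
\begin{equation}
\min_{x,y}F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in S(x)\coloneqq\argmin_y\{\hat f(x,y)\mid \hat g(x,y)\le0\}. \tag{BP}\label{BP}
\end{equation}
If $\varphi(x)$ denotes the optimal value of the lower level, \eqref{BP} is equivalent to
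\begin{equation}
\min_{x,y}F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad \hat g(x,y)\le0,\quad \hat f(x,y)-\varphi(x)\le0. \tag{LLVFR}\label{LLVFR}
\end{equation}
For this lower-level value function reformulation, we obtain two results.
\begin{itemize}
\item If the last constraint is relaxed by $\gamma\downarrow0$, the limits of KKT points have finitely many objective values. The objective error is $O(w\gamma)$, where $w$ is the multiplier of the relaxed constraint, and $w\gamma$ always tends to zero.
\item For a regular convex lower level, the CAKKT conditions are equivalent to stationarity of the reduced objective. In the same setting, the KKT conditions can miss the solution and the AKKT conditions can accept all nearby feasible points.
\end{itemize}

Let us relate this to earlier work. Finiteness of critical values is known for Clarke critical points of definable functions \cite{BDLS} and for exact KKT points of polynomial problems \cite{DNP}. For $q=0$ and smooth $f$, inequality \eqref{eq:intro} is a form of classical results on near-critical values \cite{Yom}, generalized critical values \cite{KOS} and the Bochnak--\L ojasiewicz inequality, see \cite{Val}. With constraints, particular approximation schemes have been studied. The Mangasarian-Fromovitz CQ holds for all but finitely many diagonal perturbations \cite{BHP}. For polynomial constraints in general position, bounded central paths converge to stratified critical points, and H\"older rates are available \cite{BM}. Limits of gradients of a definable family of functions are described in \cite{Sch}. For complementarity and bilevel problems, stationarity of the limits is proved in \cite{AHSS,BZZ} under CQs tailored to complementarity constraints. In contrast, \eqref{eq:intro} covers all approximate KKT pairs, however they were computed. To our knowledge, neither this inequality nor the Sard theorem for CAKKT points has been stated before.

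Some of the underlying ideas come from other fields. For holomorphic $g_j$, the limits of $\sum_js_j\,\dd g_j/g_j$ as $s\to0$ form a Lagrangian variety \cite{KK}, which is a complex analytic counterpart of our Sard theorem. Lemma~\ref{lem:length} is related to Parusi\'nski's estimate for logarithmic derivatives \cite{Par}. Section~\ref{sec:poly} adapts the use of a characteristic polynomial in gradient inequalities, see \cite{Den}, and Smale's idea of applying distortion theorems to inverse branches \cite{Sma}.

Section~\ref{sec:prel} collects the tools from o-minimal geometry. The error bound and the Sard theorem are proved in Section~\ref{sec:main}, and the explicit constants in Section~\ref{sec:poly}. Section~\ref{sec:comp} compares three sequential conditions, and Section~\ref{sec:bilevel} deals with bilevel problems. We close with some open questions.

\section{Preliminaries}\label{sec:prel}
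We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ for the $\ell^1$-norm and $\partial$ for the Clarke subdifferential \cite{Cla}.

An \emph{o-minimal structure} consists of Boolean algebras of subsets of the spaces $\R^n$ that contain the semialgebraic sets, are stable under products and projections, and whose members in $\R$ are finite unions of points and intervals. Its sets, and the maps whose graphs are such sets, are called \emph{definable}. A family of functions is definable if it is jointly definable in the parameter and the variable. Every set described by a first-order formula in definable objects is definable. This applies to infima, limits and Clarke subdifferentials. A definable set with empty interior has measure zero.

A structure is \emph{polynomially bounded} if each definable $\psi:\R\to\R$ satisfies $\psi(t)=O(t^N)$ as $t\to\infty$ for some $N$. The semialgebraic sets and the globally subanalytic sets form such structures. The latter contains the restriction to a bounded box of every function that is real analytic near the closed box, as well as finite maxima and minima of such functions. An o-minimal structure that is not polynomially bounded defines the exponential function on $\R$ \cite{Mil}. We refer to \cite{vdD,vdDM} for the general theory.

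By a \emph{strip} we mean a set $(0,t_0)\times[\tau_1,\tau_2]$ with $t_0>0$ and $\tau_1<\tau_2$.

\begin{proposition}\label{prop:tools}
The following statements hold in every o-minimal structure.
\begin{enumerate}[label=(\alph*)]
\item\label{mon} After removing finitely many points, the domain of a definable function of one variable consists of open intervals on which the function is $C^1$ and either constant or strictly monotone. In a definable family, the number of points and intervals is bounded.
\item\label{choice} A definable set-valued map with nonempty values has a definable selection.
\item\label{strip} If finitely many definable sets cover a strip up to a set with empty interior, one of them contains a strip. It can be chosen such that finitely many given definable functions are $C^1$ and have constant sign (possibly zero) on it.
\item\label{chain} Let $\phi:U\to\R$ be definable and locally Lipschitz continuous, and let $x(\cdot)$ be a definable curve in $U$. For all but finitely many $\tau$, we have $(\phi\circ x)'(\tau)=s^\top x'(\tau)$ for every $s\in\partial\phi(x(\tau))$.
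\item\label{wing} Let $\psi$ be definable and $C^1$ on a strip, with $\lim_{t\downarrow0}\psi(t,\tau)=0$ for every $\tau$. Then, $\lim_{t\downarrow0}\partial_\tau\psi(t,\tau)=0$ for all but finitely many $\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
Parts \ref{mon} and \ref{choice} are the monotonicity theorem and definable choice \cite{vdD,vdDM}. For \ref{strip}, take a compatible $C^1$ cell decomposition with $\tau$ as first coordinate. It has a cell $\{\tau\in T,\ 0<t<\xi(\tau)\}$ with an open interval $T$ and a continuous $\xi>0$, and this cell contains a strip. The identity in \ref{chain} holds almost everywhere by \cite[Theorem~5.8]{DDKL}, and a definable null set in $\R$ is finite. The limit in \ref{wing} exists in $[-\infty,\infty]$ by \ref{mon}. If it were nonzero for infinitely many $\tau$, then \ref{mon} and \ref{strip} would give $\kappa>0$ and a strip on which $\partial_\tau\psi>\kappa$ or $\partial_\tau\psi<-\kappa$. Integration in $\tau$ then contradicts $\psi\to0$.
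\end{proof}

\section{A linear error bound for the objective value}\label{sec:main}
For $x\in U$ and $u\in\R^q$, let
\[
L(x,u)\coloneqq\partial f(x)+\sum_{j=1}^qu_j\partial g_j(x),\qquad
\rho(x,u)\coloneqq\min_{\epsilon\in L(x,u)}\sum_{i=1}^n|\epsilon_ix_i|+\sum_{j=1}^q|u_jg_j(x)|.
\]
The first term of the \emph{residual} $\rho$ is at most $\norm{x}\dist(0,L(x,u))$. On bounded sets, $\rho$ is thus dominated by the usual stationarity and complementarity errors. We take the AKKT conditions in the form of \cite[Definition~3.3]{KFZ}.

\begin{definition}\label{def:akkt}
We call $\{(x^k,u^k,\delta^k,\epsilon^k)\}$ an \emph{AKKT sequence} for $\bar x\in U$ if
\[
\epsilon^k\in L(x^k,u^k),\quad u^k\ge0,\quad g(x^k)\le\delta^k,\quad (u^k)^\top(g(x^k)-\delta^k)=0
\]
for all $k$, and $(x^k,\delta^k,\epsilon^k)\to(\bar x,0,0)$. The sequence is \emph{complementary} if $u_j^kg_j(x^k)\to0$ for all $j$, and \emph{exterior} if $\delta^k\ge0$ for all $k$. Accordingly, $\bar x$ is called an \emph{AKKT point}, a \emph{CAKKT point} or an \emph{exterior AKKT point}.
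\end{definition}

\begin{remark}\label{rem:cakkt}
A feasible point $\bar x$ is a CAKKT point as soon as there are $x^k\to\bar x$ and $u^k\ge0$ with $\dist(0,L(x^k,u^k))\to0$ and $u_j^kg_j(x^k)\to0$ for all $j$. Indeed, if $g_j(\bar x)=0$, we put $\delta_j^k\coloneqq g_j(x^k)$. Otherwise, $u^k_j\to0$, and we may take $u_j^k=\delta_j^k=0$. So Definition~\ref{def:akkt} agrees with \cite{AMS} for smooth data.
\end{remark}

The key step is to bound the length of an interval of objective values that are all attained with a small residual. For $v\in f(U)$, define
\[
r(v)\coloneqq\inf\{\rho(x,u)\mid x\in U,\ u\in\R^q,\ f(x)=v\}.
\]
If the data depend on a parameter $a$, we add the index $a$ to all these objects.

\begin{lemma}\label{lem:length}
Let $(f_a,g_a)$ be a family of instances of \eqref{P} that is definable in a polynomially bounded o-minimal structure. Then, there is $c>0$ with the following property. If $\eta>0$, $[v,v+\ell]\subseteq f_a(U_a)$ and $r_a<\eta$ on $[v,v+\ell]$, then $\ell\le c\eta$.
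\end{lemma}

\begin{proof}
Suppose that no such $c$ exists. For each $t\in(0,1)$, we then find $a,\eta,v,\ell$ as in the statement with $\eta\le t\ell$. By definable choice, we may assume that they are definable functions of $t$. For the same reason, there is a definable map $(t,\tau)\mapsto(x,u,\epsilon)$ on $(0,1)\times[0,1]$ with
\[
f_a(x)=v+\tau\ell,\qquad \epsilon\in L_a(x,u),\qquad \sum_{l=1}^{n+q}|b_lp_l|<\eta,
\]
where $p\coloneqq(x,g_a(x))$ and $b\coloneqq(\epsilon,-u)$. Fix $t$ and apply Proposition~\ref{prop:tools}\ref{chain} to $f_a$ and to the components of $g_a$ along $\tau\mapsto x(t,\tau)$. For all but finitely many $\tau$, this gives
\[
\ell=\sum_{l=1}^{n+q}b_l\,\partial_\tau p_l.
\]
If $|\partial_\tau p_l|\le|p_l|/t$ held for all $l$, we would obtain $\ell<\eta/t\le\ell$. Hence, the definable sets
\[
\{(t,\tau)\mid \partial_\tau p_l\text{ exists and }|\partial_\tau p_l|>|p_l|/t\},\qquad l=1,\dots,n+q,
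\]
cover $(0,1)\times[0,1]$ up to a set with empty interior. By Proposition~\ref{prop:tools}\ref{strip}, one of them contains a strip $(0,t_0)\times[\tau_1,\tau_2]$ on which the corresponding $p_l$ is $C^1$ and has constant sign. The strict inequality excludes $p_l\equiv0$. Thus, $\partial_\tau\log|p_l|$ is continuous on the strip and has modulus greater than $1/t$. It follows that the definable function
\[
t\mapsto p_l(t,\tau_2)/p_l(t,\tau_1)
\]
or its reciprocal is at least $\exp((\tau_2-\tau_1)/t)$ on $(0,t_0)$. This contradicts polynomial boundedness.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ and $g$ be definable in a polynomially bounded o-minimal structure. Then, there are a finite set $V\subset\R$ and $c>0$ such that
\begin{equation}\label{eq:main}
\dist(f(x),V)\le c\,\rho(x,u)\qquad\forall x\in U,\ u\in\R^q.
\end{equation}
For a definable family of instances, $c$ and an upper bound for $|V|$ can be chosen independently of the instance.
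\end{theorem}

\begin{proof}
By Proposition~\ref{prop:tools}\ref{mon}, there is a nonempty finite set $V$ such that each component of $\R\setminus V$ is either disjoint from $f(U)$ or a subset of $f(U)$ on which $r$ is monotone. In a family, $|V|$ stays bounded. Let $v=f(x)\notin V$. This point divides its component into two open intervals, and on one of them we have $r\le r(v)$. Applying Lemma~\ref{lem:length} with every $\eta>r(v)$ shows that this interval has length at most $c\,r(v)\le c\,\rho(x,u)$. In particular, it is bounded, so its second endpoint lies in $V$.
\end{proof}

For a convex problem with solution $x^*$, weak duality gives $f(x)-f(x^*)\le\epsilon^\top(x-x^*)-u^\top g(x)$ for $u\ge0$ and $\epsilon\in L(x,u)$. Theorem~\ref{thm:main} is a two-sided nonconvex analogue in which finitely many numbers take the place of the optimal value. We now draw the conclusions for sequential conditions and stopping tests.

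\begin{corollary}\label{cor:sard}
Under the assumptions of Theorem~\ref{thm:main}, the following holds.
\begin{enumerate}[label=(\alph*)]
\item If $x^k\to\bar x\in U$ and $\rho(x^k,u^k)\to0$, then $f(\bar x)\in V$ and $|f(x^k)-f(\bar x)|\le c\,\rho(x^k,u^k)$ for all large $k$.
\item The function $f$ takes only finitely many values on the set of CAKKT points.
\item For each compact $K\subset U$, there is $\eta>0$ such that, whenever $x\in K$, $u\ge0$ and
\[
\dist(0,L(x,u))\le\eta,\qquad g_j(x)\le\eta,\qquad |u_jg_j(x)|\le\eta\qquad(j=1,\dots,q),
\]
some CAKKT point $\bar x\in K$ satisfies $|f(x)-f(\bar x)|\le c\,\rho(x,u)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), inequality \eqref{eq:main} gives $f(\bar x)\in V$, and $f(\bar x)$ is the element of $V$ closest to $f(x^k)$ for large $k$. Complementary AKKT sequences satisfy the hypothesis of (a), which proves (b). If (c) were false, counterexamples $(x^k,u^k)$ for $\eta=1/k$ would have a subsequence with $x^k\to\bar x\in K$. By Remark~\ref{rem:cakkt}, $\bar x$ is a CAKKT point, and (a) yields a contradiction.
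\end{proof}

For instance, suppose that the iterates of an interior point method converge and have stationarity and complementarity errors of the order of the barrier parameter $\mu_k\downarrow0$. Then, $|f(x^k)-f(\bar x)|=O(\mu_k)$, however degenerate $\bar x$ is. The next result passes from values to points.

\begin{corollary}\label{cor:generic}
Under the assumptions of Theorem~\ref{thm:main}, for almost every $b\in\R^n$, problem \eqref{P} with objective function $f(x)-b^\top x$ has only finitely many CAKKT points.
\end{corollary}

\begin{proof}
Let $Z$ be the definable set of pairs $(b,x)$ such that $x$ is a CAKKT point for the parameter $b$. We first claim that, along any definable curve $(b(\theta),x(\theta))$ in $Z$, the function $\kappa\coloneqq b^\top x'-(f\circ x)'$ vanishes at all but finitely many points. Otherwise, there is an open interval $\Theta$ on which $x$ and $f\circ x$ are $C^1$ and $\kappa\ne0$. On $U\times\Theta$, consider the objective function $(z,\theta)\mapsto\theta$ and the constraint functions
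\[
g(z),\qquad f(z)-f(x(\theta)),\qquad z-x(\theta).
\]
Fix $\theta\in\Theta$ and a complementary AKKT sequence for $x(\theta)$ with parameter $b(\theta)$. At $(x^k,\theta)$, the multipliers $-\kappa(\theta)^{-1}(u^k,1,-b(\theta))$ produce the stationarity error $(-\epsilon^k/\kappa(\theta),0)$, and all products of multipliers and constraint values tend to zero. So every $\theta\in\Theta$ belongs to the finite set which Theorem~\ref{thm:main} assigns to the auxiliary problem. This contradiction proves the claim.

Now, suppose that the definable set of those $b$ for which the fiber of $Z$ is infinite has an interior point. Then, $\{(b,x_i)\mid(b,x)\in Z\}$ has an interior point for some $i$. Definable choice and cell decomposition give an open box and a definable map $x(b,\tau)$ on it such that $(b,x(b,\tau))\in Z$, $x_i(b,\tau)=\tau$, and $x$ and $f\circ x$ are $C^1$. By the claim, applied to the coordinate lines, $\Psi\coloneqq f\circ x-b^\top x$ satisfies $\partial_\tau\Psi=0$ and $\nabla_b\Psi=-x$. Hence, $x$ does not depend on $\tau$, contrary to $x_i=\tau$.
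\end{proof}

\begin{remark}
Apart from definability, the proof of Theorem~\ref{thm:main} uses the subdifferentials only through Proposition~\ref{prop:tools}\ref{chain}. They may therefore be replaced by definable conservative fields \cite{BP}, which model automatic differentiation.
\end{remark}

\section{Explicit constants for polynomial problems}\label{sec:poly}
The proof of Lemma~\ref{lem:length} gives no information on the size of $c$. For polynomials, we obtain explicit bounds by studying a complex version of the central path.

\begin{theorem}\label{thm:poly}
Let $f,g_1,\dots,g_q$ be polynomials on $U=\R^n$ of degree at most $d\ge1$, and put $M\coloneqq(8d)^n$. Then, there are $V\subset\R$ with $|V|\le\binom{q}{\min\{q,n\}}M$ and $\eta>0$ such that, for all $x\in\R^n$ and $u\in\R^q$,
\begin{enumerate}[label=(\alph*)]
\item $\dist(f(x),V)\le36M^2\rho(x,u)$,
\item $\dist(f(x),V)\le2M\rho(x,u)$ if $\rho(x,u)\le\eta$.
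\end{enumerate}
\end{theorem}

The threshold $\eta$ may depend on the coefficients. Before giving the proof, we record that the orders of magnitude in (b) and in the bound for $|V|$ are correct.

\begin{proposition}\label{prop:sharp}
The factor $2M$ in Theorem~\ref{thm:poly}(b) cannot be replaced by a number less than $d^n$, whichever finite set $V$ is used. If $d$ is even and $q$ is a positive multiple of $n$, some instances require $|V|\ge(qd/(2n))^n$, while the theorem gives $|V|\le(22qd/n)^n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{The characteristic polynomial}
It suffices to prove Theorem~\ref{thm:poly} for $q=n$ and nonzero polynomials $g_j$. Indeed, zero polynomials can be discarded and constraints $-1\le0$ can be added. If $q>n$ and $(x,u)$ is given, we minimize $\sum_j|u_j'g_j(x)|$ subject to $\sum_j(u_j'-u_j)\nabla g_j(x)=0$. This is a linear program, and it has a solution $u'$ with at most $n$ nonzero entries. Since $\rho(x,u')\le\rho(x,u)$, we can take the union of the sets $V$ over all choices of $n$ constraints.

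So let $q=n$, $m\coloneqq2n+1$ and
\[
(h_1,\dots,h_m)\coloneqq(g_1,\dots,g_n,\ x_1,\dots,x_n,\ 1-x_1-\dots-x_n).
\]
We define
\[
W\coloneqq\Big\{(x,w)\in\CC^n\times\CC^m\Bigm|\nabla f(x)=\sum_{l=1}^mw_l\nabla h_l(x)\Big\},\qquad s(x,w)\coloneqq(w_lh_l(x))_{l=1}^m.
\]
The equations can be solved for $w_{n+1},\dots,w_{2n}$, so $W$ is isomorphic to $\CC^m$. A real pair $(x,u)$ with $L(x,u)=\{\epsilon\}$ gives the point $(x,w)\in W$ with
\begin{equation}\label{eq:embed}
w=(-u,\epsilon,0),\qquad \norm{s(x,w)}_1=\rho(x,u).
\end{equation}
We call a point of $W$ \emph{regular} if $s:W\to\CC^m$ is locally biholomorphic there.

\begin{lemma}\label{lem:R}
Regular points exist. The closure of the image of $(f,s):W\to\CC\times\CC^m$ is the zero set of an irreducible polynomial $R(v,s)$ that is monic in $v$.
\end{lemma}

\begin{proof}
Where no $h_l$ vanishes, $(x,s)$ are coordinates on $\CC^n\times\CC^m$, and $W$ is given by $\nabla f-\sum_ls_l\nabla h_l/h_l=0$. By the implicit function theorem, a point is regular if the Jacobian $H$ of the left-hand side with respect to $x$ is nonsingular. Choose $(x,w)\in W$ with $x$ real, $h_l(x)\ne0$ for $l\le n$ and $h_l(x)>0$ for $l>n$. Since $\sum_{l>n}\nabla h_l=0$, we stay in $W$ if we add $t$ to each of $w_{n+1},\dots,w_m$. This adds $t$ times the positive definite matrix $\sum_{l>n}\nabla h_l\nabla h_l^\top/h_l(x)$ to $H$. For large $t$, we obtain a regular point.

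The image of $(f,s)$ is constructible, so its closure is Zariski closed. It is irreducible and has dimension $m$. Hence, it is the zero set of an irreducible polynomial $R=\sum_{k=0}^Na_k(s)v^k$ with $a_N\neq0$. We have $N\ge1$ because $s(W)$ has interior points.

Next, we apply Theorem~\ref{thm:main} on $\CC^n=\R^{2n}$ with the objective function $\re f$ and the constraint functions $\re h_l$ and $\im h_l$. For $(x,w)\in W$, we have
\[
\dd\re f=\sum_l(\re w_l\,\dd\re h_l-\im w_l\,\dd\im h_l),\qquad |\re w_l\re h_l|+|\im w_l\im h_l|\le|w_lh_l|.
\]
The same argument applies to $\im f$. Therefore, $|v|\le C(1+\norm{s}_1)$ holds on the zero set of $R$ with some constant $C$. Up to sign, the rational functions $a_k/a_N$ are elementary symmetric functions of the roots of $R(\cdot,s)$. They thus have polynomial growth on $\{a_N\ne0\}$, and are polynomials by the theorems of Riemann and Liouville. As $R$ is irreducible, $a_N$ is constant.
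\end{proof}

Let $V_\CC$ be the set of roots of $R(\cdot,0)$. We call $\sigma\in\CC^m$ \emph{generic} if its components are linearly independent over $\mathbb Q$ and each root of $R(\cdot,\sigma)$ is simple and equals $f(x)$ for some regular point $(x,w)$ with $s(x,w)=\sigma$. The image of the regular points under $(f,s)$ contains $\{R=0\}$ except for a subvariety of dimension less than $m$. So the nongeneric vectors lie in countably many proper algebraic subsets, and the generic ones are dense.

\begin{lemma}\label{lem:curve}
It holds that $|V_\CC|\le M$. If $\sigma$ is generic and $R(v_0,\sigma)=0$, there are a connected compact Riemann surface $\Gamma$, meromorphic functions $f,\lambda$ and $h_1,\dots,h_m\not\equiv0$ on $\Gamma$, and $p_0\in\Gamma$ such that $(f,\lambda)(p_0)=(v_0,1)$, $\lambda$ is not constant, and
\begin{equation}\label{eq:curve}
R(f,\lambda\sigma)=0,\qquad \dd f=\lambda\omega\quad\text{with}\quad\omega\coloneqq\sum_{l=1}^m\sigma_l\frac{\dd h_l}{h_l}.
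\end{equation}
Each of the functions $f,h_1,\dots,h_m$ is constant or has degree at most $M$.
\end{lemma}

\begin{proof}
Let $\Lambda\coloneqq\{(x,w,\lambda)\in W\times\CC\mid s(x,w)=\lambda\sigma\}$, and let $(x^0,w^0)$ be a regular point with $f(x^0)=v_0$ and $s(x^0,w^0)=\sigma$. Near $(x^0,w^0,1)$, the set $\Lambda$ is a smooth curve parametrized by $\lambda$. Let $\Gamma$ be the smooth projective model of the irreducible component through this point. The polynomials $f,h_l,\lambda$ induce meromorphic functions on $\Gamma$, and $h_l\not\equiv0$ because $\sigma_l\ne0$. From $\dd f=\sum_lw_l\,\dd h_l$ and $w_lh_l=\lambda\sigma_l$, we get \eqref{eq:curve}.

With respect to the groups of variables $x$ and $(w,\lambda)$, the set $\Lambda$ is defined by $3n+1$ equations of bidegree at most $(d,1)$ in $3n+2$ unknowns. Add one equation of bidegree at most $(d,0)$ or $(0,1)$. By the multihomogeneous B\'ezout theorem \cite{MS}, the number of isolated solutions is at most $\binom{3n+1}{n-1}d^n$ or $\binom{3n+1}{n}d^n$, respectively. Both numbers are at most $2^{3n}d^n=M$. The equation $\lambda=1$ shows that $R(\cdot,\sigma)$ has at most $M$ roots. They are simple, so $|V_\CC|\le\deg_vR\le M$. If $f$ is not constant on $\Gamma$, then for all but finitely many $\alpha\in\CC$, the points of $\Gamma$ with $f=\alpha$ correspond to distinct points of $\Lambda$ that lie on no other component. These are isolated solutions, so $\deg f\le M$. The same applies to $h_l$.
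\end{proof}

\subsection{Estimates for the roots}
We use the following bound for Landau's constant \cite{Ahl}. If $\psi$ is holomorphic on the disc with center $v$ and radius $t$, its image contains discs of every radius less than $t|\psi'(v)|/2$.

\begin{lemma}\label{lem:global}
If $R(v_0,\sigma)=0$, then $\dist(v_0,V_\CC)\le36M^2\norm{\sigma}_1$.
\end{lemma}

\begin{proof}
The roots of a monic polynomial depend continuously on its coefficients, so we may assume that $\sigma$ is generic. We may also assume that $a\coloneqq\frac12\dist(v_0,V_\CC)>0$. Take $\Gamma$ from Lemma~\ref{lem:curve}. The function $f$ is not constant, as otherwise $R(v_0,\lambda\sigma)$ would vanish for all $\lambda$ and $v_0$ would lie in $V_\CC$. Let $\Delta$ and $\Delta'$ be the open discs around $v_0$ with radii $2a$ and $a$, and let $X\coloneqq f^{-1}(\Delta)\subset\Gamma$.

By \eqref{eq:curve} and $\Delta\cap V_\CC=\emptyset$, the function $\lambda$ has no zero in $X$. Hence, $1/\lambda$ and $\omega=\dd f/\lambda$ are holomorphic on $X$. The residue $\sum_l\sigma_l\ord_ph_l$ of $\omega$ thus vanishes at each $p\in X$. Since the $\sigma_l$ are linearly independent over $\mathbb Q$, no $h_l$ has a zero or a pole in $X$.

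The function
\[
\Phi(v)\coloneqq\max\{|1/\lambda(p)|\mid f(p)=v\}
\]
is continuous on $\Delta$. Away from the finitely many branch values of $f$, it is locally a maximum of moduli of holomorphic functions. It is therefore subharmonic on $\Delta$. Because $\Phi(v_0)\ge1$, its mean over $\Delta'$ is at least one.

To estimate this mean from above, fix $l$ such that $h_l$ is not constant. The pair $(f,h_l)$ maps $\Gamma$ onto the closure of an irreducible plane curve $\{P_l(v,z)=0\}$, and $P_l$ has degree at most $M$ in each variable. Let $B_l$ be the zero set of the resultant of $P_l$ and $\partial_zP_l$ with respect to $z$. Then, $|B_l|\le2M^2$. For $v\in\Delta'\setminus B_l$, put $t_l(v)\coloneqq\min\{a,\dist(v,B_l)\}$. On the disc with center $v$ and radius $t_l(v)$, the roots of $P_l$ are holomorphic functions $z(\cdot)$. They have no zeros, since the disc lies in $\Delta$, and they take no value more than $M$ times. So the image of $\log z$ does not contain $M+1$ points that are congruent modulo $2\pi i$, and hence contains no disc of radius greater than $\pi M$. This gives $|z'(v)/z(v)|\le2\pi M/t_l(v)$. As $1/\lambda=\omega/\dd f$, we conclude that
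\[
\Phi(v)\le2\pi M\sum_l\frac{|\sigma_l|}{t_l(v)}
\]
for all but finitely many $v\in\Delta'$, where the sum runs over the nonconstant $h_l$.

Put $y_0\coloneqq\sqrt2M/a$. For $y\ge y_0$, the set $\{1/t_l>y\}$ is covered by $2M^2$ discs of radius $1/y$, so it fills at most the fraction $y_0^2/y^2$ of $\Delta'$. The mean of $1/t_l$ over $\Delta'$ is thus at most $y_0+\int_{y_0}^\infty y_0^2y^{-2}\,\dd y=2y_0$. Altogether, $1\le4\pi My_0\norm{\sigma}_1$, which means $2a\le8\sqrt2\pi M^2\norm{\sigma}_1\le36M^2\norm{\sigma}_1$.
\end{proof}

Near $s=0$, a residue computation gives a better constant.

\begin{lemma}\label{lem:local}
There is $\eta>0$ such that $R(v,s)=0$ and $\norm{s}_1\le\eta$ imply $\dist(v,V_\CC)\le2M\norm{s}_1$.
\end{lemma}

\begin{proof}
Let $\bar v$ be a root of $R(\cdot,0)$ of multiplicity $k$. For small $s$, the roots of $R(\bar v+\cdot,s)$ near zero are those of a Weierstrass polynomial $Q(z,s)=z^k+\sum_{i=1}^kb_i(s)z^{k-i}$. They are $O(\norm{s})$ by Lemma~\ref{lem:global}, so $b_i(s)=O(\norm{s}^i)$. Hence,
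\[
\widetilde Q(z,\sigma,\lambda)\coloneqq\lambda^{-k}Q(\lambda z,\lambda\sigma)
\]
extends holomorphically to $\lambda=0$ and is monic in $z$. We claim that each root $z^*$ of $\widetilde Q(\cdot,\sigma,0)$ satisfies $|z^*|\le M\norm{\sigma}_1$.

By continuity, we may assume that $\sigma$ is generic. There are $0\ne\lambda_i\to0$ and $z_i\to z^*$ such that the points $(\bar v+\lambda_iz_i,\lambda_i)$ lie on one irreducible component $E$ of the plane curve $\{R(v,\lambda\sigma)=0\}$. Since $R$ is monic, $E$ contains a point $(v_0,1)$. No other component contains this point, because $v_0$ is a simple root of $R(\cdot,\sigma)$. So if $\Gamma$ is the surface that Lemma~\ref{lem:curve} provides for $v_0$, its image under $(f,\lambda)$ contains $E$. Choose preimages $p_i\in\Gamma$ of the above points. Along a subsequence, $p_i\to p$ with $f(p)=\bar v$. If $f$ is constant, then $z^*=0$. Otherwise, \eqref{eq:curve} shows that $(f-\bar v)/\lambda$ is the quotient of the forms $\omega$ and $\dd f/(f-\bar v)$. Both have at most a simple pole at $p$, and comparing residues gives
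\[
z^*=\frac{\sum_l\sigma_l\ord_ph_l}{\ord_p(f-\bar v)}.
\]
The claim follows from $|\ord_ph_l|\le M$ and $\ord_p(f-\bar v)\ge1$.

By compactness of $\{\norm{\sigma}_1=1\}$, all roots of $\widetilde Q(\cdot,\sigma,\lambda)$ have modulus at most $2M$ if $\norm{\sigma}_1=1$ and $|\lambda|$ is small enough. For small $s$, every root of $R(\cdot,s)$ is close to one of the finitely many $\bar v$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
After the reduction to $q=n$, let $V$ consist of the real parts of the elements of $V_\CC$. Then, $|V|\le M$ by Lemma~\ref{lem:curve}. In view of \eqref{eq:embed}, parts (a) and (b) follow from Lemmas~\ref{lem:global} and~\ref{lem:local}.
\end{proof}

\section{Comparison of sequential optimality conditions}\label{sec:comp}
We say that an optimality condition has the \emph{Sard property} for a class of problems if, for each problem in the class, $f$ takes finitely many values on the points satisfying the condition. In this section, we decide this property for the three conditions of Definition~\ref{def:akkt} and every o-minimal structure.

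\subsection{AKKT conditions}
Without complementarity, the Sard property fails already for polynomials.

\begin{example}\label{ex:akkt}
Consider the equations $x_1^2=0$ and $x_1^2x_2=0$, written as four inequalities, and any $C^1$ objective function. For $x_1\ne0$, the gradients $(2x_1,0)$ and $(2x_1x_2,x_1^2)$ span $\R^2$. So there is $u\ge0$ with $0\in L(x,u)$. With $\delta^k\coloneqq g(x^k)$, every point of the feasible line $\{x_1=0\}$ is an AKKT point.

Such sequences do arise in algorithms. For $x_1\neq0$, the linearized constraints admit only the step $(-x_1/2,0)$. An SQP method with full steps started at $x^0$ with $x_1^0\ne0$ therefore converges to $(0,x_2^0)$ for every objective function, and its iterates satisfy the AKKT conditions with suitable multipliers.
\end{example}

\subsection{Complementary AKKT conditions}
The next theorem shows that Corollary~\ref{cor:sard}(b) cannot be extended to further structures.

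\begin{theorem}\label{thm:dichotomy}
The CAKKT conditions have the Sard property for the instances of \eqref{P} definable in an o-minimal structure if and only if this structure is polynomially bounded.
\end{theorem}

\begin{proof}
One implication is Corollary~\ref{cor:sard}(b). If the structure is not polynomially bounded, it defines the exponential function \cite{Mil}, and hence the $C^\infty$ functions
\[
f(x)\coloneqq-x_2,\qquad g_1(x)\coloneqq\exp(-1/x_1^2),\qquad g_2(x)\coloneqq-\exp(-e^{x_2}/x_1^2),
\]
where $g_1=g_2=0$ on the feasible set $\{x_1=0\}$. For $x_1\ne0$, define $u_1,u_2>0$ by $u_1g_1(x)=x_1^2$ and $u_2g_2(x)=-x_1^2e^{-x_2}$. Then,
\[
\nabla f(x)+u_1\nabla g_1(x)+u_2\nabla g_2(x)=\begin{pmatrix}0\\-1\end{pmatrix}+\begin{pmatrix}2/x_1\\0\end{pmatrix}+\begin{pmatrix}-2/x_1\\1\end{pmatrix}=0.
\]
Letting $x_1\to0$ shows that all feasible points are CAKKT points.
\end{proof}

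\subsection{Exterior AKKT conditions}
Every local minimizer is an exterior AKKT point \cite[Theorem~3.4 and Remark~1]{KFZ}. For smooth inequality constraints, this condition corresponds to the strong AKKT condition of \cite{HS}. In \cite{KFZ}, the sign of $\delta^k$ is used to compare subMFC with quasinormality. For definable data, it has much stronger consequences.

\begin{theorem}\label{thm:exterior}
Let $f$ and $g$ be definable in an arbitrary o-minimal structure.
\begin{enumerate}[label=(\alph*)]
\item Every exterior AKKT sequence for $\bar x$ satisfies $\sum_j|u_j^kg_j(x^k)|=O(\norm{x^k-\bar x})$. In particular, it is complementary.
\item The function $f$ takes only finitely many values on the set of exterior AKKT points.
\end{enumerate}
\end{theorem}

\begin{proof}
For an exterior sequence, the triples $(x^k,u^k,\epsilon^k)$ eventually lie in the definable set
\[
\mathcal E\coloneqq\{(x,u,\epsilon)\mid u\ge0,\ \epsilon\in L(x,u),\ \norm{\epsilon}\le1,\ u_jg_j(x)\ge0\ \forall j\}.
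\]
Consider a definable curve $(x(t),u(t),\epsilon(t))$ in $\mathcal E$ with $\norm{x(t)-\bar x}\le t$, where $\bar x$ is feasible. Each $x_i'$ has a limit as $t\downarrow0$, which is finite by l'H\^opital's rule. For small $t$, the functions $p_j\coloneqq g_j\circ x$ have constant sign. Let $J\coloneqq\{j\mid p_j>0\}$. For $j\notin J$, we have $p_j\equiv0$ or $u_j\equiv0$. For $j\in J$, Lipschitz continuity and $g_j(\bar x)\le0$ give $p_j=O(t)$. So $p_j/\sqrt t$ is positive and tends to zero, and hence is increasing near zero. Together with Proposition~\ref{prop:tools}\ref{chain}, this yields, for small $t$,
\begin{equation}\label{eq:radial}
p_j'\ge\frac{p_j}{2t}>0\quad(j\in J),\qquad \sum_{j\in J}u_jp_j'=\epsilon^\top x'-(f\circ x)'=O(1).
\end{equation}

If (a) were false, definable choice would give a curve in $\mathcal E$ with $\bar x\ne x\to\bar x$ and $u^\top g(x)/\norm{x-\bar x}\to\infty$. By Proposition~\ref{prop:tools}\ref{mon}, it can be parametrized by $t=\norm{x-\bar x}$. But then, \eqref{eq:radial} gives $u^\top g(x)\le2t\sum_{j\in J}u_jp_j'=O(t)$, a contradiction.

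If (b) were false, the definable set of values would contain an interval. For $\tau$ in this interval, we choose definably an exterior AKKT point $\bar x(\tau)$ with $f(\bar x(\tau))=\tau$, and $(x,u,\epsilon)(t,\tau)\in\mathcal E$ with $\norm{x-\bar x(\tau)}\le t$ and $\norm{\epsilon}\le t$. By Proposition~\ref{prop:tools}\ref{strip} and \ref{chain}, there is a strip on which $\bar x$, $x$, $f\circ x$ and $p_j=g_j\circ x$ are $C^1$, the functions $p_j$ and $\partial_tp_j$ have constant sign, and
\begin{equation}\label{eq:tangential}
\partial_\tau(f\circ x)=\epsilon^\top\partial_\tau x-\sum_{j\in J}u_j\,\partial_\tau p_j.
\end{equation}
For $j\in J$, we have $\partial_tp_j>0$ by \eqref{eq:radial}. The inverse $T_j(\cdot,\tau)$ of $p_j(\cdot,\tau)$ is therefore definable and $C^1$ on a strip, and it tends to zero with its first argument. Moreover,
\[
(\partial_\tau T_j)(p_j(t,\tau),\tau)=-\partial_\tau p_j(t,\tau)/\partial_tp_j(t,\tau).
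\]
Apply Proposition~\ref{prop:tools}\ref{wing} to $x-\bar x$, to $f\circ x-\tau$ and to the $T_j$. For all but finitely many $\tau$, we find that, as $t\downarrow0$,
\[
\partial_\tau x=O(1),\qquad \partial_\tau(f\circ x)\to1,\qquad \partial_\tau p_j=o(\partial_tp_j)\quad(j\in J).
\]
The terms $u_j\partial_tp_j$ are nonnegative and have a bounded sum by \eqref{eq:radial}. So the right-hand side of \eqref{eq:tangential} tends to zero, whereas the left-hand side tends to one.
\end{proof}

The estimate $\partial_\tau p_j=o(\partial_tp_j)$ is a case of Thom's $(a_f)$ condition, which is also the main tool in \cite{Sch}. Unlike the Sard property, the linear error bound needs polynomial boundedness even for exterior sequences. For $f(x)=-x$ and $g(x)=\exp(-1/x^2)$, the multiplier with $0\in L(x,u)$ at $x>0$ gives $\rho(x,u)=x^3/2$, while $|f(x)-f(0)|=x$.

\subsection{Summary of the comparisons}
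For definable data, we have the implications
\[
\text{local minimizer or KKT point}\ \Longrightarrow\ \text{exterior AKKT}\ \Longrightarrow\ \text{CAKKT}\ \Longrightarrow\ \text{AKKT}.
\]
Table~\ref{tab} collects the results of Example~\ref{ex:akkt} and Theorems~\ref{thm:dichotomy} and~\ref{thm:exterior}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
O-minimal structure & exterior AKKT & CAKKT & AKKT\\
\hline
polynomially bounded & yes & yes & no\\
not polynomially bounded & yes & no & no\\
\hline
\end{tabular}
\caption{Validity of the Sard property for the definable instances of \eqref{P}.}
\label{tab}
\end{table}

\section{Application to bilevel optimization problems}\label{sec:bilevel}
As in \cite{KFZ}, we assume that $S(x)\neq\emptyset$ for all $x$ and that $F,G,\hat f,\hat g$ and $\varphi$ are locally Lipschitz continuous. For $\gamma>0$, let (LLVFR$_\gamma$) denote problem \eqref{LLVFR} with the last constraint relaxed to $\hat f(x,y)-\varphi(x)\le\gamma$, see \cite{LXY}. Limits of KKT points of (LLVFR$_\gamma$) for $\gamma\downarrow0$ are AKKT points of \eqref{LLVFR}, and they are KKT points under LLVFR-subMFC \cite[Section~5]{KFZ}. The following theorem requires no qualification condition, and the lower level may be nonconvex and nonsmooth with nonunique solutions.

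\begin{theorem}\label{thm:bilevel}
Let $F,G,\hat f,\hat g$ be definable in a polynomially bounded o-minimal structure. Then, there are a finite set $V$ and $c>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $(x,y)$ is a KKT point of \textup{(LLVFR$_\gamma$)} and $w$ is the multiplier of the relaxed constraint, then $\dist(F(x,y),V)\le c\,w\gamma$.
\item If such points $(x^k,y^k)$ with multipliers $w_k$ converge to $(\bar x,\bar y)$ as $\gamma_k\downarrow0$, then $(\bar x,\bar y)$ is a CAKKT point of \eqref{LLVFR}, $F(\bar x,\bar y)\in V$, $w_k\gamma_k\to0$, and
\[
|F(x^k,y^k)-F(\bar x,\bar y)|\le c\,w_k\gamma_k\qquad\text{for all large }k.
\]
\end{enumerate}
After almost every linear perturbation of $F$, only finitely many points occur as limits in (b).
\end{theorem}

\begin{proof}
The value function is definable, so Theorem~\ref{thm:main} applies to \eqref{LLVFR}. At a KKT point of (LLVFR$_\gamma$), the residual for \eqref{LLVFR} equals $w\gamma$. This proves (a). The sequence in (b) is an exterior AKKT sequence with $\delta^k=(0,0,\gamma_k)$ and $\epsilon^k=0$. The remaining assertions thus follow from Theorem~\ref{thm:exterior}(a) and Corollaries~\ref{cor:sard} and~\ref{cor:generic}.
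\end{proof}

\subsection{Comparison for a regular lower level}
Finally, we compare the conditions in a setting where the correct notion of stationarity is known. Definability is not needed here. Let the data be $C^\infty$, let $\hat f$ and $\hat g$ be convex in $y$, and let $(\bar x,\bar y)$ be feasible with $G(\bar x,\bar y)<0$. We call $(\bar x,\bar y)$ \emph{nondegenerate} if the linear independence CQ, strict complementarity and the second-order sufficient condition hold for the lower level at $\bar y$. Near $\bar x$, the lower-level solution $y(x)$ and its multiplier $\lambda(x)$ are then unique and smooth, and the set $J$ of active lower-level constraints is constant \cite{Fia}. Locally, \eqref{BP} reduces to minimizing $\mathcal F(x)\coloneqq F(x,y(x))$.

\begin{theorem}\label{thm:regular}
For problem \eqref{LLVFR}, a nondegenerate point $(\bar x,\bar y)$ is
\begin{enumerate}[label=(\alph*)]
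\item a KKT point if and only if $\nabla\mathcal F(\bar x)=0$ and $\nabla_yF(\bar x,\bar y)\in\spn\{\nabla_y\hat g_j(\bar x,\bar y)\mid j\in J\}$,
\item a CAKKT point if and only if $\nabla\mathcal F(\bar x)=0$,
\item an AKKT point whenever $\nabla\mathcal F(\bar x)\in\spn\{\nabla\lambda_j(\bar x)\mid j\in J\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
All three conditions are invariant under smooth changes of coordinates. By linear independence, there is a matrix $B$ such that $x$, $z_1\coloneqq-\hat g_J(x,y)$ and $z_2\coloneqq B(y-y(x))$ are local coordinates. In these, $z=(z_1,z_2)=0$ means $y=y(x)$, and
\[
\hat f-\varphi=\lambda_J(x)^\top z_1+Q(x,z)\qquad\text{with}\qquad Q(x,0)=0,\quad\nabla_zQ(x,0)=0.
\]
Let $A\coloneqq\nabla^2_{zz}Q(\bar x,0)$ and $(a_1,a_2)\coloneqq\nabla_zF(\bar x,0)$. The block $A_{22}$ is positive definite by the second-order condition. Denote the multipliers of $-z_1\le0$ and $\hat f-\varphi\le0$ by $v^k$ and $w_k$. All other multipliers of an AKKT sequence eventually vanish. For $(x^k,z^k)\to(\bar x,0)$, the requirement $\epsilon^k\to0$ then reads
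\begin{align}
\nabla\mathcal F(\bar x)+w_k\big(\nabla\lambda_J(x^k)z_1^k+O(\norm{z^k}^2)\big)&\to0,\label{eq:b1}\\
a_1-v^k+w_k\big(\lambda_J(x^k)+O(\norm{z^k})\big)&\to0,\label{eq:b2}\\
a_2+w_k\big(A_{21}z_1^k+A_{22}z_2^k+o(\norm{z^k})\big)&\to0,\label{eq:b3}
\end{align}
where the matrix $\nabla\lambda_J$ has the columns $\nabla\lambda_j$, $j\in J$.

The KKT conditions are $\nabla\mathcal F(\bar x)=0$, $a_2=0$ and $v=a_1+w\lambda_J(\bar x)\ge0$. The last one holds for large $w$, and $a_2=0$ is the span condition. This proves (a).

For (c), choose $\zeta$ with $\nabla\lambda_J(\bar x)\zeta_1=-\nabla\mathcal F(\bar x)$ and $A_{21}\zeta_1+A_{22}\zeta_2=-a_2$. Then, $x^k\coloneqq\bar x$, $z^k\coloneqq\zeta/k$ and $w_k\coloneqq k$ satisfy \eqref{eq:b1} and \eqref{eq:b3}. Define $v^k$ such that the left-hand side of \eqref{eq:b2} vanishes. It is positive for large $k$. Taking the values of the active constraints as their perturbations, we obtain an AKKT sequence.

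If $\nabla\mathcal F(\bar x)=0$, we can choose $\zeta_1=0$. Then, $z_1^k=0$ and $w_k(\hat f-\varphi)=kQ(\bar x,\zeta/k)\to0$, so the sequence is complementary. Conversely, take any complementary sequence. Multiplying \eqref{eq:b2} componentwise by $z_1^k$ and using $\lambda_J(\bar x)>0$, we get $w_kz_1^k\to0$. Since $A_{22}$ is nonsingular, \eqref{eq:b3} shows that $w_kz_2^k$ is bounded. Thus, $w_k\norm{z^k}^2\to0$, and \eqref{eq:b1} gives $\nabla\mathcal F(\bar x)=0$. This proves (b).
\end{proof}

By (a), LLVFR-subMFC fails at every nondegenerate solution that violates the span condition, as does any other problem qualification for \eqref{LLVFR}. By (c), the AKKT conditions are locally equivalent to feasibility as soon as the gradients $\nabla\lambda_j(\bar x)$ span $\R^n$. The latter persists under small perturbations of the data within the present setting, and it occurs for very simple problems.

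\begin{example}
Let $x,y\in\R^n$, $\hat f(x,y)\coloneqq\frac12\norm{x+y}^2$ and $\hat g(x,y)\coloneqq-y$, without upper-level constraints. For $x>0$, we have $y(x)=0$ and $\lambda(x)=x$. So all feasible points $(x,0)$ with $x>0$ are AKKT points for every smooth $F$. Among them, the CAKKT points are exactly those with $\nabla_xF(x,0)=0$.
\end{example}

\section{Final remarks}
For semialgebraic and globally subanalytic Lipschitzian problems, an approximate KKT test that includes the products $u_jg_j(x)$ has a meaning without any qualification condition. It places the objective value within a multiple of the residual from one of finitely many numbers. A test without these products, and without a sign restriction on the perturbations, may certify no more than feasibility, even for bilevel programs with a strongly convex quadratic lower level.

The error bound concerns objective values. It does not estimate the distance to a solution, and a CAKKT point need not be a local minimizer. We do not know whether the global constant in Theorem~\ref{thm:poly}(a) can be reduced to $(Cd)^n$. It would also be useful to identify problem classes for which the constant grows only polynomially in $n$.

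\appendix
\section{Examples verifying the sharpness of the constants}\label{app:sharp}
The two examples below prove Proposition~\ref{prop:sharp}. The first one uses a chain of constraints that is familiar from lower bounds for \L ojasiewicz exponents, see \cite{Kol}.

\begin{example}
Consider
\[
\min\,-x_1\quad\text{s.t.}\quad x_j^d-x_{j+1}\le0\ \ (j=1,\dots,n-1),\qquad x_n^d\le0.
\]
For $t>0$, put $x_j\coloneqq t^{d^{j-1}}$ and $u_j\coloneqq t/(d^jx_j^d)$. Then, $du_1x_1^{d-1}=1$ and $du_jx_j^{d-1}=u_{j-1}$ for $j\ge2$, so that $L(x,u)=\{0\}$. The first $n-1$ constraint functions vanish at $x$. Hence,
\[
f(x)=-t,\qquad \rho(x,u)=u_nx_n^d=t/d^n.
\]
If \eqref{eq:main} holds for small residuals with a finite set $V$, then $0\in V$ and $\dist(f(x),V)=t$ for small $t$. This forces $c\ge d^n$.

For even $d$, the problem is convex and the origin is its only feasible point. The constraint violation at $x$ is $t^{d^n}$. In terms of the AKKT tolerances $\delta$ and $\epsilon$, the objective error therefore admits no H\"older exponent better than $d^{-n}$, although it is linear in $\rho$.
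\end{example}

\begin{example}
Let $d$ be even, $q=kn$ and $N\coloneqq kd/2$. Split $\{1,\dots,N\}$ into sets $I_1,\dots,I_k$ of size $d/2$, and impose the constraints
\[
-\prod_{\nu\in I_j}(x_i-2\nu+1)(x_i-2\nu)\le0\qquad(i=1,\dots,n,\ j=1,\dots,k).
\]
They remove the intervals $(2\nu-1,2\nu)$, $\nu=1,\dots,N$, from the range of each variable. Let $f(x)\coloneqq\alpha^\top x$, where the $\alpha_i$ are positive and linearly independent over $\mathbb Q$. Each point of $\{2,4,\dots,2N\}^n$ is a local minimizer at which the active gradients are linearly independent, and hence a KKT point. The objective values at these points are distinct, and all of them belong to $V$. Thus, $|V|\ge N^n=(qd/(2n))^n$. The upper bound in Proposition~\ref{prop:sharp} follows from $\binom qn\le(eq/n)^n$ and $8e<22$.
\end{example}

\end{document}
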